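# Exact Learning Coefficients of Overcomplete Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines are often given many more hidden units than the data require. Such a machine is singular, so the leading term $\lambda\log n$ of its stochastic complexity is not obtained by counting parameters. The learning coefficient $\lambda$ has been known only through bounds and special cases. In this paper, we determine it exactly in the overcomplete regime. The number $N$ of visible units is large, the truth is a generic machine with a bounded number of hidden units, and the number $r$ of surplus units is anywhere between $3N$ and a fixed power of $N$. The coefficient is an explicit piecewise linear function of $r$. Each surplus unit costs $(N+1)/8$ until $r$ has order $N^2$, then $(N+1)/10$ until $r$ has order $N^3$, and so on.

## 1 Introduction

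Restricted Boltzmann machines are used for density estimation, feature extraction and collaborative filtering. Their hidden layer is frequently larger than their visible layer. To compare such machines by the marginal likelihood, one needs to know the price of an unnecessary hidden unit.

In a regular model, every parameter costs $\frac12\log n$. A machine with surplus units is not regular, because many parameters give the true distribution. A unit with zero weights has no effect, whatever its bias is. Nonzero units can also cancel each other. The simplest example is

$$\log\cosh(x_1+x_2)+\log\cosh(x_1-x_2),$$

which is constant on $\{\pm1\}^2$. As the hidden layer grows, interactions of higher and higher order can cancel.

Watanabe [14] showed that the singularities of the set of true parameters determine the learning coefficient. For Boltzmann machines without biases, Yamazaki and Watanabe [17] proved upper bounds. Aoyagi [1], [2] obtained further bounds, and exact values in special cases with few visible or few hidden units. Related upper bounds for three-layer neural networks were recently given by Kurumadani [11] and Watanabe [15]. An upper bound needs only one well-chosen singularity, whereas a lower bound must control all of them. To our knowledge, no exact value was known for large overcomplete machines.

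In this paper, we prove matching bounds for the standard machine with biases. The upper bound separates the true units from the surplus units and blows up the latter, as in [16], [17]. The lower bound first reduces an arbitrary configuration of surplus units to a configuration near a single point. We then analyze the resulting polynomial system one visible unit at a time, using the symmetry of its most singular locus.

## 2 Bayesian Learning and Log Canonical Thresholds

In this section, we define the learning coefficient and collect the results that we need from algebraic geometry.

### 2.1 The Learning Coefficient

Let $X_1,\dots,X_n$ be independent samples from $q$. For a model $p(x|\theta)$ with prior $\varphi$, the average stochastic complexity is

$$F(n)=-E\log\int\prod_{i=1}^n\frac{p(X_i|\theta)}{q(X_i)}\,\varphi(\theta)d\theta .$$

Let $D(\theta)$ be the Kullback information from $q$ to $p(\cdot|\theta)$. For the models considered here, there is a rational number $\lambda$ such that [14]

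$$F(n)=\lambda\log n+O(\log\log n),\qquad \int e^{-D(\theta)/\epsilon^2}\varphi(\theta)d\theta=\epsilon^{2\lambda+o(1)}\quad(\epsilon\to0). \tag{1}$$

### 2.2 Basic Properties of Thresholds

On a smooth complex variety, consider a formal product $\Delta=\prod\mathfrak a_i^{t_i}$ of ideals with positive rational exponents. Write $|\mathfrak a|$ for the norm of a vector of generators. The product is *klt* at a point if $\prod|\mathfrak a_i|^{-2t_i}$ is integrable near it. It is *lc* if $\Delta^\tau$ is klt for every $\tau<1$. The threshold $\operatorname{lct}(\mathfrak a)$ is the largest $t$ for which $\mathfrak a^t$ is lc at the point under consideration.

Enlarging an ideal or lowering an exponent preserves these properties. In particular, if $\Delta$ is lc, then $\operatorname{lct}(\sum\mathfrak a_i)\ge\sum t_i$. We use five known results.

(Proposition. 1) Give the coordinates nonnegative weights, and replace each analytic generator by its part of lowest weight. If the new product is lc at the origin, so is the original one. This is semicontinuity of the threshold [4].

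(Proposition. 2) Let $Y=\{f=0\}$ be a reduced hypersurface, on no component of which $\Delta$ vanishes. Whether $f\cdot\Delta$ is lc at a point of $Y$ depends only on $\Delta|_Y$. If $Y$ is smooth, it is lc exactly when $\Delta|_Y$ is lc. This is inversion of adjunction [8].

(Proposition. 3) An lc product has finitely many *centers*, the images of divisors with log discrepancy zero. They are irreducible, and their union is the non-klt locus. Every component of an intersection of centers is a center [9, Proposition 1.5].

(Proposition. 4) Let $X\to B$ be projective with connected fibers, with $X$ smooth. If $Y$ is an effective rational divisor and $-(K_X+Y)$ is ample over $B$, the non-klt locus of $Y$ meets each fiber in a connected set [10, Theorem 17.4].

(Proposition. 5) If a real analytic map $f$ generates an ideal of complex threshold at least $a$ at a real point, then $|f|^{-a'}$ is integrable on a fixed real neighborhood for all $a'<a$ [12].

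## 3 Main Results

In this section, we introduce the model and state the theorem.

### 3.1 Restricted Boltzmann Machines

Put $\sigma=\log\cosh$. A machine with $N$ visible and $H$ hidden units is

$$p(x|\theta)\propto\exp\Big(b\cdot x+\sum_{j=1}^H\sigma(c_j+w_j\cdot x)\Big),\qquad x\in\{\pm1\}^N. \tag{2}$$

For $l\ge2$, the derivative $\sigma^{(l)}$ is $1-\tanh^2$ times a polynomial of degree $l-2$ in $\tanh$. By Rolle's theorem, it has exactly $l-2$ real zeros, all simple. Hence consecutive derivatives have no common zero.

Let $z_l(c)=1$ if $\sigma^{(l)}(c)=0$, and $z_l(c)=0$ otherwise. For $k\ge4$, define

$$\phi_k(r)=\frac1k\Big\{r(N+1)+\min_{c:\ \sigma^{(k-1)}(c)=0}\ \sum_{l=2}^{k-2}\big(k-l-z_l(c)\big)\binom Nl\Big\}. \tag{3}$$

The minimum is over $k-3$ points. The first two functions are

$$\phi_4(r)=\tfrac14\Big\{r(N+1)+2\tbinom N2\Big\},\qquad \phi_5(r)=\tfrac15\Big\{r(N+1)+3\tbinom N2+2\tbinom N3\Big\}.$$

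### 3.2 Main Results

Fix an integer $K\ge2$. We make two assumptions.

(A1) The truth has the form (2) with $H_0$ hidden units, where $0\le H_0\le K$. The surplus $r=H-H_0$ satisfies $1\le r\le N^K$.

(A2) The prior is supported on a cube with sides $[-R,R]$, and is smooth and positive there. The interval $(-R,R)$ contains the true parameters and the zeros of $\sigma^{(3)},\dots,\sigma^{(K+2)}$.

**Theorem 1** *There is $N_0$, depending only on $K$, with the following property. Assume (A1), (A2) and $N\ge N_0$. For Lebesgue-almost every value of the true hidden parameters, and every $r\ge3N$,*

$$\lambda=\frac{N+H_0(N+1)}2+\frac12\min_{4\le k\le K+3}\phi_k(r).$$

*For $r<3N$, the second term is replaced by a number between $rN/6$ and $rN/4$.*

(Remark. 1) If $H_0=0$, there is no exceptional set. In all cases, $\lambda$ is the global coefficient, obtained by integrating over the whole cube.

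## 4 Proof of Main Theorem

Asymptotic notation refers to $N\to\infty$ with $K$ fixed, and $\delta$ denotes a small positive constant depending only on $K$. Estimates in $\epsilon$ concern a fixed machine. We write $I\preceq\epsilon^a$ if $I=O(\epsilon^{a'})$ for every $a'<a$.

For $p\ge2$, let $r_p$ be the least even integer above $(2+\frac4{2p+1})\binom N{p-1}$. Since $z_p(c)=0$ at a zero of $\sigma^{(p+1)}$,

$$\phi_{p+2}(r)=\frac{1+o(1)}{p+2}\Big\{rN+2\binom Np\Big\},\qquad \phi_{p+2}(r_p)\ge(1+\delta)\frac{r_pN}{p+1}. \tag{4}$$

For $r\ge3N$, let $\Phi(r)$ be the minimum in Theorem 1. If $p\ge3$, the function $\phi_{p+2}-\phi_{p+1}$ is decreasing, and it is positive at $r_p$ by (4). Also $r_2<3N$. Therefore a minimizing $k$ satisfies $r\ge r_{k-2}$. In particular, $\Phi(3N)=\phi_4(3N)\ge N^2$. For $r<3N$, put $\Phi(r)=r\Phi(3N)/(3N)$.

Write $\omega=(c,w)$ for one hidden unit. Let $g(\omega)$ be the function $\sigma(c+w\cdot x)$ modulo affine functions of $x$, regarded as a vector in a Euclidean space. For a tuple $\zeta$ of $H_0$ units, let $G(\zeta)$ be the sum of their vectors. Put $L_0=H_0(N+1)$ and $x^S=\prod_{i\in S}x_i$.

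Suppose that $w$ has support $A$. Fix $x_A$, displace $\omega$ by $u=(u_0,\dots,u_N)$, and put $t=c+w_A\cdot x_A$. If $S\cap A=\emptyset$ and $|S|=l\ge2$, the coefficient of $x^S$ in the displaced unit is

$$u^S\big\{\sigma^{(l)}(t)+\sigma^{(l+1)}(t)(u_0+u_A\cdot x_A)+O(|u|^2)\big\}. \tag{5}$$

This follows from Taylor's formula, since the coefficient is odd in $u_i$ for $i\in S$ and even in the other weights outside $A$.

### 4.1 Sums of Monomials

This subsection concerns polynomials in variables $u_1,\dots,u_d$, with $d\sim N$. Let $U$ be a complex $d\times r$ matrix with columns $U^j$. For a polynomial $P$, define

$$T_P(U)=\sum_{j=1}^r\chi_jP(U^j).$$

The signs $\chi_j$ are either all $+1$, or *balanced*, meaning that exactly half are $-1$. Let $\Gamma$ be the group of column permutations preserving $\chi$ up to an overall sign. It is transitive and preserves every ideal $(T_P)$.

The first lemma is a relative form of a degree bound of de Fernex, Ein and Mustață [3].

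**Lemma 1** *Let $B$ be smooth and let $\prod\mathfrak a_i^{t_i}$ be lc on $B\times\mathbb C^q$. Suppose that $\mathfrak a_i$ is generated in degree at most $e_i$ in the last $q$ variables. For any center $Z$, a general nonempty fiber of $Z\to B$ has dimension at least $q-\sum t_ie_i$.*

(Proof of Lemma 1)

We may take $B$ affine. Suppose that the fiber dimension is $f<q-\sum t_ie_i$. Cut by $f$ general affine hyperplanes of $\mathbb C^q$. By Bertini's theorem on a log resolution, this reduces us to $f=0$ and $\sum t_ie_i<q$.

Multiply by a small power of the ideal of $Z$, and lower the original exponents by a much smaller amount. The non-klt locus is now exactly $Z$, and the total degree is still less than $q$. Replace the ideals by general members with small coefficients, take closures in $B\times\mathbb P^q$, and add the hyperplane at infinity. The degree is less than $q+1$, so Proposition 4 applies. But in some fiber the non-klt locus consists of that hyperplane and a nonempty finite set outside it. This is a contradiction. (End of Proof)

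Let $\mathcal H$ be a family of nonconstant monomials, squarefree in $u_2,\dots,u_d$. For a nonconstant monomial $Q$ in $u_{m+1},\dots,u_d$, its *$m$-link* is the set of monomials $M$ in $u_1,\dots,u_m$ with $MQ\in\mathcal H$. Let $b_m$ be the largest size of an $m$-link, with $b_d=0$.

Evaluating a monomial on each column gives a vector in $\mathbb C^r$. Call an irreducible $\Gamma$-invariant variety $B\subset\mathbb C^{m\times r}$ *free* if, at its general point, the vectors of each $m$-link are linearly independent.

**Lemma 2** *Let $m\ge1$ and let $B$ be free. Let $B'\subset B\times\mathbb C^r$ be irreducible, $\Gamma$-invariant and dominant over $B$. If $\dim B'-\dim B\ge b_{m+1}$, then $B'$ is free.*

(Proof of Lemma 2)

Suppose that the $(m+1)$-link of $Q$ is dependent at a general point. Let $C$ and $C'$ be the spans of the $m$-links of $Q$ and $u_{m+1}Q$, and let $v$ be the new row. With coordinatewise multiplication, the space $\{a\in C':va\in C\}$ is nonzero.

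The set of coordinates on which this space generically vanishes is proper and $\Gamma$-invariant. Hence it is empty, and the space contains a vector with no zero entry. Thus $v=a_1/a_2$ with $a_1\in C$ and $a_2\in C'$. Such quotients form a set of dimension at most $\dim C+\dim C'-1<b_{m+1}$, a contradiction. (End of Proof)

Now take balanced signs, $p\ge2$ and $k=p+2$. Assume that

$$\alpha:=\frac1r\binom d{p-1}\le\frac{p+1}{2p+4},\qquad r=O(d^p). \tag{6}$$

The first inequality holds if $r\ge r_p$ and $d\le N+1$.

Call $u_1,\dots,u_s$ *special* and the other variables *ordinary*, where $1\le s\le K+1$. Let $\mathcal L$ consist of all monomials of degrees $1,\dots,p$ that are squarefree in $u_2,\dots,u_d$. Let $\mathfrak a_l$ be generated by the $T_M$ for squarefree $M$ of degree $l$ in the ordinary variables.

**Lemma 3** *Under (6), for $h\le\big(\frac{1-\alpha}k+\delta\big)rd$, the product*

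$$\prod_{M\in\mathcal L}T_M\cdot(\mathfrak a_{k-1}+\mathfrak a_k)^h$$

*is lc. If $r=O(d^{p-1})$, this remains true without $\mathfrak a_k$.*

(Proof of Lemma 3)

We add at least $h$ ordinary squarefree monomials of the permitted degrees to $\mathcal L$, obtaining a family $\mathcal H$. For $m<s$, let $e_m$ be the sum of the degrees of its members in $u_{m+1}$. For $m\ge s$, let $e_m$ be the average of these sums over $u_{m+1},\dots,u_d$. We first arrange that

$$e_m+b_{m+1}\le r\qquad(0\le m<d). \tag{7}$$

*Choice of the family.* Put $x=m/d$. The contribution of $\mathcal L$ to $(e_m+b_{m+1})/r$ is at most $\alpha(1+x^{p-1})+o(1)$.

Choose $\eta>0$ small, and then $\delta$ much smaller. Let $J$ be the block of $\lfloor d/2\rfloor$ indices just after $\eta d$. Let $\mathcal H(l,\beta)$ consist of the products of one variable from $J$ and $l-1$ distinct ordinary variables of index at most $q$, where $\binom q{l-1}\sim2\beta r$. If $q\le\eta d$, it has $(1+o(1))\beta rd$ members. With $y=\min(1,m/q)$, its contribution is at most

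$$\beta\Big\{\frac{(l-1)(1-y)+\min(1,1+2\eta-2x)}{1-x}+2y^{l-1}\Big\}+o(1) \tag{8}$$

for $x\le\frac12+\eta$, and zero afterwards. The first term counts the remaining degrees. The second counts the link of one variable in $J$. All other links have size $o(r)$.

Put $\beta=(1-\alpha)/k+2\delta$. We add $\mathcal H(k,\beta-3k\delta)$ and $\mathcal H(k-1,3k\delta)$. If $r=O(d^{p-1})$, we add only $\mathcal H(k-1,\beta)$. In either case, the main family has $q=o(d)$. The small family has $q\le\eta d$ by the choice of $\delta$. There are three ranges.

* While $m$ is at most the $q$ of the main family, $x=o(1)$ and each brace in (8) is at most $l+o(1)$. The total is at most $1-k\delta+o(1)$.
* From there to $x=\frac12+\eta$, the total is at most
$$\alpha(1+x^{p-1})+(3-x)(1-\alpha)/k+O(\eta+\delta).$$
The main expression is convex. By (6), it is below $0.96$ at $x=0$ and at $x=\frac12$.
* Afterwards, the total is at most $2\alpha+o(1)\le1-1/k+o(1)$.

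This proves (7).

*Induction over the rows.* For $M\in\mathcal L$, put $\mathfrak c_m(M)=(T_M)$. For an added monomial $M$, let $\mathfrak c_m(M)$ be generated by all $T_{M'}$ such that $M'$ is ordinary and squarefree, has the same degree as $M$, and agrees with $M$ in the first $m$ variables. Let $\Delta_m$ be the product of $\mathfrak c_m(M)$ over the $M\in\mathcal H$ involving a variable of index greater than $m$. Then

$$\Delta_m\supset\Delta_{m+1}\prod_{M\in\mathcal H\text{ with last variable }u_{m+1}}T_M. \tag{9}$$

We claim that $\Delta_m$ is lc on the fiber over a general point of any free $B\subset\mathbb C^{m\times r}$. This is trivial for $m=d$, and the case $m=0$ implies the lemma. Assume it for $m+1$, and suppose that the threshold on a general fiber over $B$ is $\tau<1$.

By generic smoothness, we may shrink $B$ to a smooth invariant open set such that $\Delta_m^\tau$ is lc on $B\times\mathbb C^{(d-m)\times r}$ and all its centers dominate $B$. Each center is invariant under scaling the fiber, so it contains $B\times\{0\}$. By Proposition 3, there is a unique minimal center $Z$. It is invariant under $\Gamma$. If $m\ge s$, it is also invariant under permutations of the remaining rows.

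Let $B'$ be the closure of the projection of $Z$ to the first $m+1$ rows. If $m<s$, apply Lemma 1 to row $m+1$ alone. If $m\ge s$, apply it to all remaining rows and use their symmetry. In both cases,

$$\dim B'-\dim B\ge r-e_m\ge b_{m+1}.$$

For $m\ge1$, Lemma 2 shows that $B'$ is free. The additional factors in (9) are linear in row $m+1$, and their differentials are independent because $B$ is free. For $m=0$, we have $\dim B'\ge b_1=p$, so a general point of $B'$ has at least $p$ distinct entries. The Vandermonde determinant gives both conclusions in this case.

Take a general point of $Z$. Extend the additional factors that vanish there to local coordinates of $B\times\mathbb C^r$ centered at its image. By the induction hypothesis and repeated use of Proposition 2, the product of $\Delta_{m+1}$ with all these coordinates is lc at this point. By (9), so is $\Delta_m$. Thus $\Delta_m^\tau$ is klt at a point of $Z$, a contradiction. (End of Proof)

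Lemma 3 has a margin $\delta$. We use that margin to obtain a bound with no error term.

**Lemma 4** *Assume (6) and $s\le K$. Let $\mathcal B\subset\mathcal L$ have $\binom dp+O(d^{p-1})$ members. Let $\mathfrak t$ be generated by the $T_M$ for squarefree $M$ of degree $k$ containing at most one special variable. At the origin,*

$$\operatorname{lct}\big((T_M:M\in\mathcal B)+\mathfrak t\big)\ge\frac1k\Big\{rd+\sum_{M\in\mathcal B}(k-\deg M)\Big\}.$$

(Proof of Lemma 4)

Define $h$ by $kh=rd-\sum_{\mathcal B}\deg M=(1-\alpha+o(1))rd$. It suffices to prove that $\Delta=\prod_{\mathcal B}T_M\cdot\mathfrak t^h$ is lc.

First consider a point whose columns are all the same nonzero multiple $a$ of the $i$th coordinate vector. All the $T_M$ vanish there, because the signs are balanced. By Proposition 2, adding a multiple of one factor $T_M$ to another preserves the lc property. Hence we may replace $\mathcal B$ by any basis of its span.

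Substitute $a+u_i$ for $u_i$, and discard constants, which cancel in $T_P$. Give $u_i$ weight one and the other variables weight zero. Group the members of $\mathcal B$ by their factors in the other variables, and eliminate within each group. This gives a basis whose lowest terms are distinct members of $\mathcal L$.

Now declare $u_i$ special as well. The lowest terms of the monomials defining $\mathfrak t$ include all ordinary squarefree monomials of degrees $k-1$ and $k$. Lemma 3 and Proposition 1 show that $\Delta$ is lc at our point.

Next we allow different columns. Let $Y_j$ be independent random vectors with characteristic functions $\hat\mu_j$. For a Gaussian kernel $\kappa(y)=E_\xi e^{\sqrt{-1}\,\xi\cdot y}$, Hölder's inequality gives

$$E\kappa\Big(\sum_j\chi_jY_j\Big)\le\prod_j\big(E_\xi|\hat\mu_j|^r\big)^{1/r}=\prod_j\Big\{E\kappa\Big(\sum_{m=1}^r\chi_mY_j^{(m)}\Big)\Big\}^{1/r}, \tag{10}$$

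where the $Y_j^{(m)}$ are independent copies. This is a standard device of the circle method; see [7] for related work on singularities of convolutions. By another application of Hölder's inequality, the outer inequality in (10) holds for positive mixtures of Gaussian kernels. These include products of negative powers of norms. Applying it to small balls around the columns, we find that $\Delta$ is lc at every matrix with a single nonzero row, provided that this row has no zero entry.

Finally, suppose that $\Delta$ has threshold $\tau<1$. All centers of $\Delta^\tau$ contain the origin, so there is a unique minimal one, $Z$. The total degree of $\Delta$ is $rd$. Hence Lemma 1 gives $\dim Z>0$. Since $Z$ is irreducible and $\Gamma$-invariant, some row of its general point has no zero entry. Since $Z$ is closed and invariant under scaling each row, we can send all other rows to zero within $Z$. We have just shown that $\Delta^\tau$ is klt at the resulting point, a contradiction. (End of Proof)

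### 4.2 The Upper Bound

**Lemma 5** *If $4\le k\le K+3$ and $r\ge r_{k-2}$, then $2\lambda\le N+L_0+\phi_k(r)$. For every $r$, we also have $2\lambda\le N+L_0+rN/2$.*

(Proof of Lemma 5)

Put $p=k-2$ and $d=N+1$, and take all signs positive. Let $\mathcal H$ consist of all squarefree monomials of degrees $1,\dots,p$. Every link has at most $\sum_{l<p}\binom dl\le r/2$ members.

We construct a real common zero of the $T_M$, $M\in\mathcal H$, at which their differentials are independent. The hyperplane $B_1=\{T_{u_1}=0\}$ is free. Given a free $B_m$, the equations with last variable $u_{m+1}$ define a vector bundle of rank at least $r/2$ over a dense open subset. Its closure $B_{m+1}$ is irreducible and invariant, so it is free by Lemma 2. Real points remain Zariski dense at each step. At a general real point $U_0$ of $B_d$, the Jacobian is block triangular and has full rank.

Choose $c$ attaining the minimum in (3). Place the surplus units at $(c,0)+\tau U^j$, where $\tau=\epsilon^{1/k}$ and $U$ is near $U_0$. By (5), their total coefficient of $x^S$ is $O(\epsilon)$ if $|S|\ge k-1$.

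For $2\le l=|S|\le p$, divide this coefficient by $\tau^{l+z_l(c)}$. The quotient is analytic in $(\tau,U)$. At $\tau=0$ it is a nonzero multiple of some $T_M$, and different $S$ give different $M\in\mathcal H$. By the implicit function theorem, all the undivided coefficients are $O(\epsilon)$ on a set of surplus parameters of volume at least a constant times

$$\tau^{r(N+1)}\prod_{l=2}^p\tau^{(k-l-z_l(c))\binom Nl}=\epsilon^{\phi_k(r)}.$$

Keep the other $H_0$ units within $\epsilon$ of the truth, and choose $b$ to match the linear coefficients within $\epsilon$. Then $D=O(\epsilon^2)$, and (1) gives the first assertion. For the second, take all surplus weights of size $O(\sqrt\epsilon)$ and leave their biases free. (End of Proof)

### 4.3 Units Near a Single Point

Fix any $\omega=(c,w)$ and put $t(x)=c+w\cdot x$. We say that order $l$ *vanishes* if $\sigma^{(l)}(t(x))=0$ for all $x$. Call $\omega$ *dense* if $w$ has at least $K$ nonzero entries. A dense unit takes at least $K+1$ values $t(x)$, so no order from $2$ to $K+2$ vanishes.

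Let $V_l$ be the span of the derivatives of $g$ at $\omega$ of orders $1,\dots,l$, and let $v_l=\dim V_l=O(N^l)$. The derivatives of order $l$ span $\sigma^{(l)}(t(x))$ times the polynomials of degree at most $l$, modulo affine functions.

Suppose that $2\le l\le K+2$ and order $l$ does not vanish. Let $A$ consist of $K$ indices of nonzero weights, or all of them if there are fewer. For every $x_{A^c}$, some $x_A$ gives $\sigma^{(l)}(t(x))\ne0$. The functions $\sigma^{(l)}(t(x))x^S$ with $S\subset A^c$ are therefore independent, and

$$v_l\ge\binom{N-K}l-N-1. \tag{11}$$

For each linear functional $\xi$, take the lowest nonzero homogeneous part $P$ of $\xi\cdot(g(\omega+u)-g(\omega))$. Call it an *initial form* if its degree is at most $K+3$. Together with zero, the initial forms of degree $l$ make up a space of dimension $v_l-v_{l-1}$. Let $\mathfrak v$ be generated by their $T_P$, with balanced signs.

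**Lemma 6** *Let $2\le p\le K+1$, and let $r\ge r_p$ be even.*

*(i) If order $p+1$ vanishes and $r=O(N^p)$, then $\operatorname{lct}(\mathfrak v)\ge\phi_{p+2}(r)$.*

*(ii) If neither order $p$ nor order $p+1$ vanishes and $r=O(N^{p-1})$, then $\operatorname{lct}(\mathfrak v)\ge\phi_{p+2}(r)+\delta rN$.*

(Proof of Lemma 6)

By Proposition 1, we may replace the initial forms by their leading monomials in any monomial order. Put $k=p+2$.

(i) The support $A$ of $w$ has fewer than $K$ elements. Declare $u_0$ and $u_A$ special, and use the lexicographic order with $u_0$ first. Thus $u_0$ is the first variable of Section 4.1. Since $\sigma^{(k)}(t(x))$ is nowhere zero, (5) and its linear combinations over $x_A$ supply every monomial defining $\mathfrak t$ in Lemma 4.

Because $x_i^2=1$, every initial form satisfies $\partial_i^2P=\partial_0^2P$. If $P$ contains a monomial $u_i^2M$, it therefore contains $u_0^2M$. So the leading monomials of degree at most $p$ form a subset $\mathcal B$ of $\mathcal L$. Order $p$ does not vanish, and (11) gives the size required in Lemma 4. Since $v_{k-1}=v_p$, that lemma yields

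$$k\operatorname{lct}(\mathfrak v)\ge r(N+1)+\sum_{j=1}^{k-1}v_j.$$

Put $\pi_j=\sum_{l=2}^j\binom Nl$. Every value $c'$ of $t(x)$ is admissible in (3), and its sum there equals $\sum_{j=2}^{k-1}\pi_{j-z_j(c')}$. We compare this with $\sum v_j$.

If $\sigma^{(j)}(t(x))$ is nowhere zero, then $v_j\ge\pi_j$. If it is identically zero, then $\sigma^{(j-1)}(t(x))$ is nowhere zero and $v_j\ge\pi_{j-1}$. This finishes the comparison unless some order has both zero and nonzero values. In that case, let $j_*<k$ be the largest such order, and choose $c'$ with $z_{j_*}(c')=1$. The terms with $j\le j_*$ in its sum total $O(N^{j_*-1})$, which is less than $v_{j_*}$ by (11). The terms with $j>j_*$ have already been compared.

(ii) For $l=p,p+1$, (11) shows that the initial forms have codimension $O(N^{l-1})$ among all forms of degree $l$. After a general linear change of variables, their leading monomials are strongly stable [6, Section 15.9]. This means that replacing a variable by an earlier one preserves membership.

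If $u_j^l$ is missing, so is every monomial of degree $l$ in $u_j,\dots,u_N$. Hence $N-j=o(N)$. Both spaces therefore contain all monomials of their degrees in the first $d=(1-o(1))N$ variables. The last assertion of Lemma 3 gives

$$\operatorname{lct}(\mathfrak v)\ge\binom dp+\Big(\frac{1-\alpha}k+\delta\Big)rd=\phi_k(r)+(\delta-o(1))rN.$$

Decreasing $\delta$ proves (ii). (End of Proof)

Call $\omega$ *transversal* to $\zeta$ if $dG_\zeta$ is injective and its image meets $V_{K+3}$ only in zero. This is automatic when $H_0=0$. Let $\hat\mu$ and $\hat\nu$ be the characteristic functions of $g$ and $G$ under uniform distributions on small balls around $\omega$ and $\zeta$. With $\xi$ centered Gaussian of covariance $\epsilon^{-2}$ times the identity, define

$$I(r)=E_\xi\big[|\hat\nu(\xi)|^2|\hat\mu(\xi)|^r\big].$$

**Lemma 7** *Assume transversality, and take the balls sufficiently small. For $1\le r\le N^K+K$, we have $I(r)\preceq\epsilon^{L_0+\Phi(r)}$. If $\omega$ is dense, the exponent can be increased by $\delta rN$.*

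(Proof of Lemma 7)

For even $r$, we have $I(r)=E\exp(-|f|^2/2\epsilon^2)$, where

$$f=G(\zeta+y)-G(\zeta+y')+\sum_j\chi_jg(\omega+U^j)$$

and the signs are balanced. Restrict to $y'=0$, which cannot increase the complex threshold. Give $y$ weight $K+3$ and $U$ weight one.

By transversality, there are $L_0$ functionals that annihilate $V_{K+3}$ and are dual to $dG_\zeta$. Their lowest terms on $f$ are the coordinates of $y$. Subtracting combinations of these functionals makes any other functional annihilate the image of $dG_\zeta$ without changing its initial form. So the lowest terms also generate $\mathfrak v$. Propositions 1, 2 and 5 give

$$I(r)\preceq\epsilon^{L_0+\operatorname{lct}(\mathfrak v)}.$$

Also $I(0)=O(\epsilon^{L_0})$. Since $\log I(r)$ is convex in $r$, we may interpolate these exponents linearly. In particular, the bounds of Lemma 6 extend to odd $r$.

Choose a large constant $C$, and let $p\ge2$ be minimal with $r\le CN^{p-1}$. Then $p\le K+1$. If $p\ge3$, we have $r\ge r_{p-1}$ and

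$$\Phi(r)\le\phi_{p+1}(r)\le(1+O(1/C))\frac{rN}{p+1}. \tag{12}$$

If order $p$ vanishes, then $p\ge3$, and Lemma 6 (i) with $p-1$ applies.

Otherwise, one of the two parts of Lemma 6 applies with $p$. This settles $r\ge\max(r_p,3N)$. If $p\ge3$ and $r<r_p$, interpolation gives the exponent $L_0+(r/r_p)\phi_{p+2}(r_p)$. By (4) and (12), this exceeds $L_0+\Phi(r)+\delta rN$ when $C$ is large. For $r<3N$, interpolate between $0$ and $3N$.

A dense unit always falls under part (ii), which gives the last assertion. (End of Proof)

### 4.4 The Lower Bound

Call $\zeta$ *generic* if every $H_0\times H_0$ submatrix of its weight matrix is nonsingular. This defines an open set of full measure.

**Lemma 8** *Fix $s_0$, and let $N$ be sufficiently large in terms of $s_0$ and $K$. Suppose that $\sum_{j=1}^Hg(\omega_j)=G(\zeta)$, where $\zeta$ is generic and at most $s_0$ of the $\omega_j$ are dense. Then $H_0$ of the units equal those of $\zeta$ up to sign, and every other unit is transversal to $\zeta$.*

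(Proof of Lemma 8)

We use an elementary independence statement. Let $a_1,\dots,a_m$ be vectors that pairwise differ in at least $m(e+1)$ coordinates. Let $P_j$ be multilinear polynomials of degree at most $e$. Then

$$\sum_jP_j(x)\exp(a_j\cdot x)=0\text{ on the cube}\quad\Longrightarrow\quad\text{all }P_j=0. \tag{13}$$

Indeed, suppose that $x^S$ is a monomial of top degree in $P_1$. For each $j>1$, choose $e+1$ coordinates outside $S$ where $a_j$ and $a_1$ differ, using disjoint sets. For each such coordinate $i$, apply $f\mapsto\sum_{x_i=\pm1}x_i\exp(-a_{ji}x_i)f$. These operators annihilate the terms $j>1$, and multiply the coefficient of $x^S$ in $P_1$ by a nonzero number. This proves (13).

Let $\mathcal E$ be the set of integer combinations of the weight vectors of the dense and true units, with coefficients at most $2^{K+1}$ in absolute value. Its size is bounded. Put $L=|\mathcal E|+K+1$. Start with $A=\emptyset$. Whenever a member of $\mathcal E$ has between $1$ and $L-1$ nonzero entries outside $A$, add their indices to $A$. This stops with $|A|\le L|\mathcal E|$.

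Let $a\ne0$ be the restriction to $A^c$ of the weights of a dense or true unit. Choose $K+1$ indices $J$ in its support, and fix $x_A$. The units that are not dense sum to a polynomial of degree less than $K$. Multiplying the assumed identity by $x^J$ and summing over $x_J$ therefore removes them and the affine term.

Exponentiating what remains gives an equality between two products of hyperbolic cosines. After expansion, (13) shows that this equality holds for all real values of the remaining coordinates. Now nonconstant functions $\tanh(c+w\cdot x)$ with distinct $\pm(c,w)$ are linearly independent on real space [13]. Thus the terms with restricted weights $\pm a$ cancel among themselves.

Change the signs of those units so that their restricted weights equal $a$. Let $t_j$ and $t_m^*$ be their values of $c+w_A\cdot x_A$ in the learner and in the truth. The cancellation says that

$$\Big(\sum_jz^{t_j}-\sum_mz^{t_m^*}\Big)\prod_{i\in J}(z^{a_i}-z^{-a_i})=0\qquad(z>0).$$

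Hence the two multisets agree for every $x_A$. By genericity, the true restricted weights are nonzero and distinct up to sign. So each true unit is matched by exactly one identical unit, and all other dense units are supported in $A$.

Every unmatched unit now has bounded support. Its space $V_{K+3}$ therefore consists of polynomials of bounded degree. Suppose that

$$\sum_{m=1}^{H_0}\ell_m(x)\tanh(c_m^*+w_m^*\cdot x)=P(x),$$

with $\ell_m$ affine and $P$ of bounded degree. Multiply by all the hyperbolic cosines and expand. By genericity, the exponents pairwise differ in at least $N-H_0+1$ coordinates. Thus (13) gives $\sum_mh_m\ell_m=P$ for every $h\in\{\pm1\}^{H_0}$. All $\ell_m$ vanish, which proves transversality. (End of Proof)

(Proof of Theorem 1)

Define, with integration over the parameter cube,

$$Z(\zeta,\epsilon)=\int\exp\Big(-\frac1{2\epsilon^2}\Big|\sum_{j=1}^Hg(\omega_j)-G(\zeta)\Big|^2\Big)d\omega_1\cdots d\omega_H.$$

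We show that, for every compact set $Q$ of generic tuples,

$$\int_QZ(\zeta,\epsilon)d\zeta\preceq\epsilon^{L_0+\Phi(r)}. \tag{14}$$

By compactness, it suffices to consider a product of small balls around each point $(\omega_1,\dots,\omega_H,\zeta)$. If $\sum g(\omega_j)\ne G(\zeta)$, its contribution is exponentially small. Otherwise, its contribution is at most a constant times

$$E_\xi\Big[|\hat\nu|\prod_{j=1}^H|\hat\mu_j|\Big].$$

Put $s_0=\lceil2K/\delta\rceil$, with $\delta$ from Lemma 7. Suppose that more than $s_0$ units are dense. Discard $|\hat\nu|\le1$, and apply Hölder's inequality with $H$ equal exponents. Lemma 7, used with no true units, bounds the contribution with exponent

$$\Phi(H)+s_0\delta N\ge\Phi(r)+L_0.$$

In the remaining case, Lemma 8 applies. Since $g$ is even, we may change signs and use the ball around $\zeta$ as the neighborhood of the matched units. They then supply a second factor $|\hat\nu|$. Hölder's inequality bounds the contribution by $\prod_jI_j(r)^{1/r}$, where $j$ runs over the $r$ other units. Lemma 7 proves (14).

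By Markov's inequality and the Borel–Cantelli lemma along $\epsilon=2^{-i}$, we obtain $Z(\zeta,\epsilon)\preceq\epsilon^{L_0+\Phi(r)}$ for almost every $\zeta$.

On the compact parameter cube, $D$ is comparable to the squared distance between the log densities modulo constants. Integrating over the visible biases therefore contributes $O(\epsilon^N)$. By (1),

$$2\lambda\ge N+L_0+\Phi(r).$$

For $r\ge3N$, Lemma 5 applies to a minimizing $k$ and gives equality. For $r<3N$, we have $\Phi(r)\ge rN/3$, and the second assertion of Lemma 5 gives the stated interval. (End of Proof)

## 5 Discussion & Conclusion

Theorem 1 gives the price of a surplus unit throughout the polynomially overcomplete range. BIC charges $(N+1)/2$ for each unit. The actual slope is $(N+1)/(2k)$, and by (4) the index changes from $k$ to $k+1$ at

$$r\sim\frac{2k}{k-1}\binom N{k-2}.$$

For example, from $r=3N$ up to about $\frac43N^2$,

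$$\lambda=\frac{N+H_0(N+1)}2+\frac{r(N+1)+N(N-1)}8.$$

Coefficients at generic points of smaller models are the input required by the singular BIC of Drton and Plummer [5].

The proof also identifies parameters attaining $\lambda$. The surplus weights are zero, and their biases sit at a zero of $\sigma^{(k-1)}$, which suppresses a whole order of interactions. For odd $k$, this bias is not zero.

Several questions remain. For $r<3N$, we have determined the cost of the surplus units only within a factor $3/2$. We have not computed $N_0$ or the coefficient of $\log\log n$. Extending the lower bound to a growing number of true units would require a stronger form of Lemma 8.
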